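# Confidence Intervals for Class Prior Probabilities from Unlabeled Data, without Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A class prior probability $q$ can be estimated by fitting a logistic regression with $f$ features to $r$ labeled observations, and averaging the fitted probabilities over the labeled and unlabeled data together. Existing limit theory for this estimator requires the fitted function to approach a nonrandom one. We show that inference needs no such requirement. If the labeled fraction stays away from zero, the normal confidence interval with a residual-based standard error has asymptotically exact coverage, uniformly over all distributions, provided that $f\log(er/f)=o(\sqrt{rq(1-q)})$. The model may be wrong, the features may have no moments, and the maximum likelihood estimate need not exist. If all near-maximizers of the likelihood are allowed, the condition is also necessary, including its logarithm. The estimator itself can have a nonnormal limit, which studentizing turns into a normal one. The results extend to subclass probabilities.

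## 1 Introduction

When class labels are costly and features are cheap, unlabeled data can sharpen the estimate of a class prior probability. Matloff [1], building on [2], proposed fitting a regression to the labeled observations and then averaging the fitted class probabilities over all observations. He derived the asymptotic distribution for a correct model with a fixed number of features, under smoothness and moment conditions.

The two applications that motivate [1] put these assumptions under strain. In the forest cover example there are seven classes, and each receives its own logistic regression. Such models are seldom all correct. Indeed, three logistic curves on the real line add up to 1 only if all three are constant, as their limits at $\pm\infty$ show.

In the patent example the features are key words. There may be many of them, and some will be rare. If one word occurs only in publicly funded patents within the labeled set, the maximum likelihood estimate does not exist. Software will nevertheless return fitted probabilities, and the analyst will average them. It is natural to ask which assumptions are really needed for the resulting confidence interval to be valid.

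To state the answer, fix one class, let $Y$ be its indicator, and put $q=EY$. Let $X$ be a vector of $f$ features, and suppose that $r$ of the $n$ observations are labeled, with $r/n$ bounded away from zero. We will prove that, after a small change in the standard error, the only condition needed is

$$
f\log(er/f)=o\Big(\sqrt{rq(1-q)}\Big). \tag{1}
$$

Nothing about the distribution of $(X,Y)$ enters except $q$.

It has long been known that an intercept protects this estimator against model misspecification [3]. Guo and Basse [4] and Cohen and Fogarty [5] give central limit theorems for its counterpart in randomized experiments. They assume *stability*, meaning that the fitted function approaches a deterministic sequence. Zhang, Brown and Cai [6] treat least squares with $f=o(\sqrt r)$, under conditions on the design.

More recently, Zhang, Liu and Chu [7] computed the bias of order $1/r$ for fixed $f$, and discussed the difficulties caused by separated data. Zhao et al. [8] reach $f=o(r^{2/3})$ for a different, jackknifed estimator, assuming bounded features, well-conditioned Gram matrices and convergence of the coefficients. Chardon, Pathak and Zhivotovskiy [9] give a finite-sample analysis of the logistic likelihood ratio under a correct model. We know of no earlier limit theorem for the estimator of [1] that is uniform over all distributions, even for $f=2$.

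The obstacle is that stability can fail. A single observation can change the whole fit, so there is no fixed function about which to expand. Our proof replaces the expansion by an exact identity for a randomized linear program whose fitted probabilities are close to the logistic ones.

Section 2 sets up the framework. Section 3 proves the limit theorem and the validity of the interval. Section 4 shows that the variance can remain random in the limit, and Section 5 treats subclasses. Section 6 shows that (1) cannot be weakened, and Section 7 lists what remains open.

## 2 Basic Framework for Arbitrary Distributions

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with distribution $P$ on $\mathbb R^f\times\{0,1\}$, and suppose $Y_i$ is observed only for $i\le r$. The model has an intercept, in the sense that some linear function of $X$ equals 1 almost surely. We take $1\le f\le r\le n$ and write

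$$
\gamma=r/n,\qquad m=rq(1-q),\qquad k=f\log(er/f).
$$

Then $\max\{f,\log(er)\}\le k\le r$, and (1) reads $k=o(\sqrt m)$.

Let $\Lambda(s)=1/(1+e^{-s})$ and $g(x,\theta)=\Lambda(\theta^Tx)$. For $z=(x,y)$, put

$$
s_\theta(z)=(1-2y)\theta^Tx,\qquad u_\theta(z)=\Lambda(s_\theta(z))=|y-g(x,\theta)|.
$$

The negative log-likelihood is $L(\theta)=\sum_{i\le r}\ell(s_\theta(Z_i))$, where $\ell(s)=\log(1+e^s)$. A *fit* is any measurable function $\hat\theta$ of the labeled data such that

$$
L(\hat\theta)\le \inf_\theta L(\theta)+1/r. \tag{2}
$$

Fits always exist, and the maximum likelihood estimate satisfies (2) whenever it exists. The estimator of [1] is

$$
\hat q=\frac1n\sum_{i=1}^n g(X_i,\hat\theta).
$$

With $\bar Y$ the labeled sample proportion, we use the usual model-robust form of the standard error,

$$
\widehat{se}^{\,2}=\frac{\bar Y(1-\bar Y)}{n}+\Big(\frac1r-\frac1n\Big)\frac1r\sum_{i=1}^r\{Y_i-g(X_i,\hat\theta)\}^2. \tag{3}
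$$

Under a correct and regular logistic model, this estimates the asymptotic variance found in [1].

All limits are taken along arbitrary sequences of problems, in which $P$, $f$, $r$, $n$ and the fit may all vary. This is what makes the results uniform. We assume (1) until Section 6.

We write $Ph$ for the mean of $h$ under $P$, and $P_rh$ for its average over the labeled data. Any estimated parameter in $h$ is held fixed when $Ph$ is computed. The letter $C$ denotes constants that do not vary along the sequence.

To cover subclasses at the same time, we study a slightly more general average. Let $w(x)$ be a linear function of $x$ and let $d(x)$ be any function, both bounded by $C$ almost surely. Put

$$
a(z)=w(x)y-d(x),\qquad \psi_\theta(z)=w(x)\{y-g(x,\theta)\},
$$

and assume that $Pa=0$ and $rPa^2=O(m)$. Writing $\hat\psi=\psi_{\hat\theta}$, and similarly for other functions of $\theta$, define

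$$
S=\frac{\gamma}{\sqrt m}\sum_{i=1}^n\{w(X_i)g(X_i,\hat\theta)-d(X_i)\},\qquad
\hat V=\frac rm\{\gamma P_ra^2+(1-\gamma)P_r\hat\psi^2\}.
$$

The main case is $w=1$, $d=q$. There

$$
S=r(\hat q-q)/\sqrt m,\qquad \hat V=r^2\widehat{se}^{\,2}/m+o_p(1). \tag{4}
$$

We will need three consequences of (2):

$$
|rP_r\hat\psi|\le C,\qquad rP_r\hat u=O_p(m),\qquad P_r\hat u\le\log 2+r^{-2}. \tag{5}
$$

For the first, add $hw(x)$ to the linear predictor. This changes $L$ by at most $-hrP_r\hat\psi+h^2r\|w\|_\infty^2/8$. Minimizing over $h$ and using (2) gives $|rP_r\hat\psi|\le\|w\|_\infty$.

Taking $w=1$, we see that the sums of $\hat u(Z_i)$ over the two classes differ by at most 1. Thus $rP_r\hat u\le 2r\min(\bar Y,1-\bar Y)+1$, which gives the second claim. The third follows from $\Lambda\le\ell$ and $L(0)=r\log2$.

## 3 Limit Distribution and Confidence Intervals

We begin with a standard tool. Call a class of functions with values in $[-1,1]$ *small* if, for every probability measure $\mu$ and every $0<\epsilon\le1$, it contains an $\epsilon$-net in $L^1(\mu)$ with at most $(C/\epsilon)^{Cf}$ members.

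Haussler [10] proved that a $[0,1]$-valued class of pseudodimension $D$ has $L^1(\mu)$ packing numbers at most $e(D+1)(2e/\epsilon)^D$. A fixed monotone transform of the functions $s_\theta(z)$, or of the functions $s_\theta(z)-t$ of $(z,t)$, has pseudodimension at most $f+1$. If the transform is bounded, the resulting class is therefore small after rescaling. Sums and products of a fixed number of such classes and of fixed bounded functions are also small after rescaling. This covers every class used below.

The first lemma uses offset symmetrization, as in [11].

**Lemma 1.** *For a small class and $0<\alpha\le1$, let $K_\alpha$ be the positive part of*

$$
\sup_h\ \{r|P_rh-Ph|-\alpha r(P_rh^2+Ph^2)\}.
$$

*Then $Ee^{\alpha K_\alpha}\le e^{Ck}$. In particular, $K_\alpha=O_p(k/\alpha)$.*

**Proof.** Adjoin to the class the zero function and the negatives of its members. Let $Z_i'$ be an independent copy of the sample, and let $\epsilon_i$ be independent random signs. By Jensen's inequality and symmetry, it suffices to bound the same exponential moment of

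$$
\sup_h\sum_{i\le r}\big[\epsilon_i\{h(Z_i)-h(Z_i')\}-\alpha\{h(Z_i)^2+h(Z_i')^2\}\big].
$$

Condition on the $2r$ points, and pass to an $(f/r)$-net for their empirical measure. This changes the supremum by at most $6f$, and the net has at most $e^{Ck}$ members. For each member, the exponential of $\alpha$ times the sum has mean at most 1, since $\cosh x\le e^{x^2/2}$. Summing over the net proves the lemma. ∎

The choices $\alpha=\sqrt{k/r}$, $\alpha=1/2$ and $\alpha=\sqrt{k/m}$ give the following facts. In each, $h$ belongs to a small class and may depend on the data.

- **(U1)** $P_rh-Ph=O_p(\sqrt{k/r})$.
- **(U2)** If $h\ge0$, then $rPh\le3rP_rh+2K_{1/2}$ and $rP_rh\le3rPh+2K_{1/2}$.
- **(U3)** If $h\ge0$ and $rP_rh=O_p(m)$, then $r(P_rh-Ph)=o_p(m)$.

Now let $T_1,\dots,T_r$ be independent of each other and of the data, with distribution function $\Lambda$. We continue to use $P$ and $P_r$ for the pairs $(Z_i,T_i)$. Since $E(s-T_i)_+=\ell(s)$, the function

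$$
H(\theta)=\sum_{i\le r}\{s_\theta(Z_i)-T_i\}_+
$$

is a randomized version of $L$. It is convex, piecewise linear and nonnegative, so it attains its minimum. Let $\tilde\theta$ be its minimizer of least Euclidean norm. We call this the *hinge fit*, and write $\tilde u=u_{\tilde\theta}$, and so on. It is used only in the proofs.

**Lemma 2.** *There is a random variable $K=O_p(k)$ such that, for all $\theta$ simultaneously,*

$$
rP_r(u_\theta-\hat u)^2\le2\{H(\theta)-\min H\}+K.
$$

**Proof.** Condition on $Z_1,\dots,Z_r$, which fixes $\hat\theta$. Put $\omega(s)=\arcsin\sqrt{\Lambda(s)}$ and $v=\Lambda(1-\Lambda)$, so that $\omega'=\sqrt v/2$. For two points $s,s'$, write $\Delta\omega=\omega(s)-\omega(s')$. Then $|\Lambda(s)-\Lambda(s')|\le|\Delta\omega|$, and direct calculation gives

$$
\ell(s)+\ell(s')-2\ell\Big(\frac{s+s'}2\Big)=-2\log\cos\Delta\omega\ge(\Delta\omega)^2.
$$

Let $D(\theta)=\sum_{i\le r}\{\omega(s_\theta(Z_i))-\omega(s_{\hat\theta}(Z_i))\}^2$. Summing the last display and using (2), we get $D(\theta)\le L(\theta)-L(\hat\theta)+2/r$. With $\Xi=H-L$, it is therefore enough to show that

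$$
\sup_\theta\{\Xi(\hat\theta)-\Xi(\theta)-D(\theta)/2\}=O_p(k). \tag{6}
$$

Fix $\theta$. Up to sign, each of the $r$ independent terms of $\Xi(\hat\theta)-\Xi(\theta)$ has the form

$$
\nu=\int_I\{1(T<x)-\Lambda(x)\}\,dx,
$$

where $I$ is the interval between the two values of $s$. Note that $E\nu=0$.

Let $x^*$ be the point of $I$ nearest to 0, and put $v^*=e^{-|x^*|}$. On $I$ we have

$$
\tfrac14v^*e^{-|x-x^*|}\le v(x)\le v^*e^{-|x-x^*|}.
$$

The lower bound gives $|\Delta\omega|\ge\sqrt{v^*}\min(1,|I|)/7$. For $j\ge2$ we have $E|1(T<x)-\Lambda(x)|^j\le v(x)$. Minkowski's inequality and the upper bound then give

$$
E|\nu|^j\le\Big(\int_Iv^{1/j}\Big)^j\le v^*\min(2j,|I|)^j\le49(2j)^j(\Delta\omega)^2.
$$

Expanding the exponential, we find an absolute constant $\alpha>0$ such that $Ee^{\pm\alpha\nu}\le e^{\alpha(\Delta\omega)^2/2}$. So for each $\theta$, the exponential of $\alpha$ times the expression in braces in (6) has mean at most 1. The maximum of that expression over any fixed set of $e^{Ck}$ values of $\theta$ is thus at most $O_p(k)$.

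Choose such a set so that every $\theta$ has a representative $\theta^\circ$ with

$$
\sum_{i\le r}|\omega(s_\theta(Z_i))-\omega(s_{\theta^\circ}(Z_i))|\le f^{3/2}r^{-1/2}.
$$

Then $|D(\theta)-D(\theta^\circ)|\le\pi f$.

To compare $\Xi(\theta)$ with $\Xi(\theta^\circ)$, split each integral at $|x|=\log(r/f)$. On the inner range $\omega'\ge\frac14\sqrt{f/r}$, so the inner parts contribute at most $4f$ in total. The outer parts contribute at most

$$
\sum_{i\le r}\int_{|x|>\log(r/f)}|1(T_i<x)-\Lambda(x)|\,dx.
$$

This does not depend on $\theta$, and its mean is at most $4f$. Hence (6) holds. ∎

The hinge fit is useful because moving $T_i$ has no effect on it, as long as $T_i$ stays on the same side of $s_{\tilde\theta}(Z_i)$. This invariance is familiar from regression quantiles [12]. Moreover, observations with $T_i>s_{\tilde\theta}(Z_i)$ can be resampled entirely within that region, much as in the Markov property of Poisson hulls [13]. Together these facts yield an exact identity.

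Partition $\{1,\dots,r\}$ into sets $A$, $B$ and $R$, according as $T_i$ is less than, equal to, or greater than $s_{\tilde\theta}(Z_i)$. For any $f+1$ indices, the vectors $(s_\theta(Z_i))$ fill only a proper subspace of $\mathbb R^{f+1}$. Since the $T_i$ have a density, $|B|\le f$ almost surely. Put $p(\theta)=1-Pu_\theta>0$ and $p=p(\tilde\theta)$.

Let $b(z)$ and $c(z)$ be bounded by $C$, with $Pc=0$, and define

$$
\xi_i=c(Z_i)+\{1+1(i\in B)\}\,b(Z_i)\tilde u(Z_i)-1(i\in R)\,\frac{P(b\tilde u)}{p}.
$$

Let $\partial$ be the dummy observation $(x,y,t)=(0,0,1)$. It contributes nothing to $H$ and always falls in $R$. For real $\lambda$, define a signed measure of total mass 1 by

$$
Q_\lambda(dz,dt)=\{1+\lambda c(z)+2\lambda b(z)\Lambda(t)\}\,P(dz)\,d\Lambda(t)-\lambda(Pb)\,\delta_\partial .
$$

**Lemma 3.** *For every bounded measurable function $G$,*

$$
E\Big[G(\tilde\theta)\prod_{i\le r}(1+\lambda\xi_i)\Big]=\int G(\tilde\theta)\,dQ_\lambda^{\otimes r}.
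$$

**Proof.** Fix a partition $(A,B,R)$, and consider

$$
H_0(\theta)=\sum_{i\in A}s_\theta(z_i)+\sum_{i\in B}\{s_\theta(z_i)-t_i\}_+ .
$$

We claim that the sample produces this partition if and only if $H_0$ has a least-norm minimizer $\theta_0$ and

$$
t_i<s_{\theta_0}(z_i)\text{ on }A,\qquad t_i=s_{\theta_0}(z_i)\text{ on }B,\qquad t_i>s_{\theta_0}(z_i)\text{ on }R, \tag{7}
$$

and that in this case $\tilde\theta=\theta_0$.

Indeed, near any point with the sign pattern (7), the functions $H$ and $H_0$ differ by a constant. For a convex function, being the least-norm minimizer is a local property. This is because a local minimum is global, and the same holds for the norm on the convex set of minimizers. Both directions of the claim follow.

Now $\theta_0$ depends only on $(z_i)_{i\in A\cup B}$ and $(t_i)_{i\in B}$. Hold these fixed, write $u=u_{\theta_0}$, and integrate the remaining variables over (7). Each side of the asserted identity becomes a product over $i$, and we compare the factors.

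For $i\in A$, the left side gives $u(1+\lambda c+\lambda bu)$, evaluated at $z_i$. The right side gives $\int_0^u(1+\lambda c+2\lambda bx)\,dx$, which is the same.

For $i\in B$, both sides give $1+\lambda c+2\lambda bu$, because $\Lambda(t_i)=u(z_i)$.

For $i\in R$, we integrate both $z_i$ and $t_i$. Since $Pc=0$, the left side gives

$$
P\{(1-u)(1+\lambda c+\lambda bu)\}-\lambda P(bu)=1-P\{u(1+\lambda c+\lambda bu)\}.
$$

This equals $Q_\lambda\{t>s_{\theta_0}(z)\}$, because $Q_\lambda$ has total mass 1. Summing over partitions completes the proof. ∎

The next lemma shows that, for $\lambda$ of order $m^{-1/2}$, passing from $P$ to $Q_\lambda$ hardly changes the distribution of the fitted function. A single observation can change the whole fit, but the perturbation is unlikely to add or remove such an observation.

**Lemma 4.** *Suppose that $Pb\le0$, and let $\lambda=\tau/\sqrt m$ with $\tau>0$ fixed. Then $Q_\lambda$ is eventually a probability measure. Samples of size $r$ from $P$ and from $Q_\lambda$ can be coupled so that their hinge fits satisfy*

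$$
rP(u_{\tilde\theta}-u_{\tilde\theta'})^2=o_p(m).
$$

**Proof.** Take $\epsilon=C\lambda$ with $C$ large. Eventually $\epsilon<1$, and $Q_\lambda=(1-\epsilon)P+\epsilon Q'$, where $Q'$ is a probability measure with $Q'\le2P$ away from $\partial$.

Mark each index independently with probability $\epsilon$. At unmarked indices, give the two samples a common draw from $P$. At marked indices, draw from $P$ for the first sample and from $Q'$ for the second. There are $O_p(\epsilon r)$ marks, so at least $r/2$ indices are unmarked with probability tending to 1. We condition on the marks and apply Lemmas 1 and 2 to the unmarked sample.

Let $H^0$ and $\theta^0$ be the criterion and hinge fit of that sample. At the parameter for which $g\equiv q$, the mean of $H^0$ is at most

$$
r\{-q\log q-(1-q)\log(1-q)\}\le Cm\log(er)\le Cmk.
$$

Hence $\min H^0=O_p(mk)$. Apply (U2) to $h_\theta(z,t)=\min\{1,(s_\theta(z)-t)_+/m\}$. This gives

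$$
rPh_{\theta^0}\le 6\min H^0/m+O_p(k)=O_p(k).
$$

The marked observations are independent of $\theta^0$. In either sample, the sum of $h_{\theta^0}$ over them therefore has conditional mean $O_p(\epsilon k)$, which is $o_p(1)$ by (1). When this sum is less than 1, none of its terms is truncated. So the marked observations add only $o_p(m)$ to the criterion at $\theta^0$.

Let $\theta$ be the hinge fit of either full sample, and let $H$ be that sample's criterion. Then

$$
H^0(\theta)\le H(\theta)\le H(\theta^0)=\min H^0+o_p(m).
$$

By Lemma 2 and the triangle inequality, the sum of $(u_{\tilde\theta}-u_{\tilde\theta'})^2$ over the unmarked sample is $o_p(m)$. Now apply (U2). ∎

We can now find the limit distribution. The product in Lemma 3 plays the role that such products play in McLeish's central limit theorem [14]. The test function $G$ lets us handle a random variance.

**Theorem 1.** *Under (1), the sequence $(S,\hat V)$ is tight. Each of its subsequential limits in distribution has the form $(\sqrt V\,N,\,V)$, where $N$ is standard normal and independent of $V$.*

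**Proof.** Take $c=\gamma a$ and $b(z)=(1-\gamma)w(x)(2y-1)$. Pass to a subsequence and, if necessary, change the signs of $w$ and $d$, so that $Pb\le0$. Put $\varphi_\theta=\gamma a+(1-\gamma)\psi_\theta$. Then

$$
\xi_i=\tilde\varphi(Z_i)+1(i\in B)(1-\gamma)\tilde\psi(Z_i)-1(i\in R)\,P\tilde\varphi/p. \tag{8}
$$

*Step 1: reduction to the hinge fit.* Lemma 2 and (U2) give

$$
rP_r(\tilde u-\hat u)^2=O_p(k),\qquad rP(\tilde u-\hat u)^2=O_p(k). \tag{9}
$$

Lemma 1 with $\alpha=1$ then gives $r(P_r-P)(\tilde\varphi-\hat\varphi)=O_p(k)$.

By (5), (9) and (U1), each of $P\hat\psi$, $P\tilde\varphi$ and $|R|/r-p$ is $O_p(\sqrt{k/r})$, and

$$
p\ge1-\log2-o_p(1). \tag{10}
$$

In particular, $p\ge1/4$ with probability tending to 1. Summing (8), we obtain

$$
\sum_{i\le r}\xi_i=r(P_r-P)\tilde\varphi+O(f)-(|R|/p-r)P\tilde\varphi=r(P_r-P)\hat\varphi+O_p(k).
$$

The function $a-\hat\psi=wg(\cdot,\hat\theta)-d$ depends only on $x$, and has mean $-P\hat\psi$. Put

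$$
U=\frac\gamma{\sqrt m}\sum_{i>r}\{(a-\hat\psi)(X_i)+P\hat\psi\}.
$$

Since $\gamma(n-r)=r(1-\gamma)$, we have exactly

$$
\sqrt m\,S=r(P_r-P)\hat\varphi-rP_r\hat\psi+\sqrt m\,U.
$$

Thus, by (1) and (5),

$$
S=S_1+U+o_p(1),\qquad S_1=m^{-1/2}\sum_{i\le r}\xi_i. \tag{11}
$$

*Step 2: variances.* Define

$$
V_1(\theta)=\frac rmP\varphi_\theta^2,\qquad V_2(\theta)=\frac rm\gamma(1-\gamma)P(a-\psi_\theta)^2,
$$

and write $V_j=V_j(\tilde\theta)$. In the sum $V_1+V_2$ the cross terms cancel.

By (5), (9) and (U2), the second moments of $a$, $\hat\psi$ and $\tilde\psi$ are $O_p(m/r)$ under both $P_r$ and $P$. So (9) and (U3) give

$$
\hat V+o_p(1)=V_1+V_2=\frac rm\{\gamma Pa^2+(1-\gamma)P\tilde\psi^2\}=O_p(1). \tag{12}
$$

By (8), $\sum_{i\le r}\{\xi_i-\tilde\varphi(Z_i)\}^2=O_p(k)$. Using (U3) again,

$$
\Sigma:=m^{-1}\sum_{i\le r}\xi_i^2=V_1+o_p(1). \tag{13}
$$

Given the labeled data and the $T_i$, the terms of $U$ are independent, centered and bounded by $C/\sqrt m$. Their total variance is $V_2+o_p(1)$. Hence

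$$
E[e^{\mathrm i\tau U}\mid (Z_i,T_i)_{i\le r}]=e^{-\tau^2V_2/2}+o_p(1). \tag{14}
$$

*Step 3: uniform integrability.* Fix $\tau>0$, and put $M_\tau=\prod_{i\le r}(1+\tau\xi_i/\sqrt m)$. On the event $p\ge1/4$ we have $|\xi_i|\le C$. So on this event, for large $m$, the product is positive and

$$
\tau S_1-\tau^2\Sigma\le\log M_\tau\le\tau S_1,\qquad
\log M_\tau=\tau S_1-\tau^2\Sigma/2+O(\Sigma/\sqrt m). \tag{15}
$$

Since $Q_{\tau/\sqrt m}$ is a probability measure, Lemma 3 gives $E[M_\tau;\,p\ge1/4]\le1$.

Fix $v_0$, and let $\mathcal E$ be the event that $p\ge1/4$ and $V_1\le v_0$. Use (8), the inequality $(P\tilde\varphi)^2\le P\tilde\varphi^2$, and (U2) for the class $\{\varphi_\theta^2\}$. These show that on $\mathcal E$,

$$
\Sigma\le C\{v_0+(f+K_{1/2})/m\}.
$$

By Lemma 1 and Jensen's inequality, every fixed exponential moment of the right side is eventually bounded. By (15) and the Cauchy–Schwarz inequality,

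$$
E[e^{\tau S_1};\mathcal E]\le E[M_{2\tau};\mathcal E]^{1/2}\,E[e^{4\tau^2\Sigma};\mathcal E]^{1/2}=O(1). \tag{16}
$$

This holds for every $\tau>0$. Therefore $M_\tau1_{\mathcal E}$ is bounded in $L^2$.

*Step 4: the limit.* Along a further subsequence, $(S_1,V_1,V_2)$ converges in distribution to some $(S^*,V_1^*,V_2^*)$, where for now $S^*$ may be infinite. By (10), (12) and (16), $S^*<+\infty$ almost surely.

Let $F$ be continuous with compact support in $[0,\infty)^2$. Apply Lemma 3 with $\lambda=\tau/\sqrt m$ and

$$
G(\theta)=F(V_1(\theta),V_2(\theta))\,1\{p(\theta)\ge1/4\}.
$$

Under the coupling of Lemma 4, the values of $\sqrt{V_1(\theta)}$, $\sqrt{V_2(\theta)}$ and $p(\theta)$ at the two hinge fits differ by $o_p(1)$. In view of (10), the right side of the identity tends to $EF(V_1^*,V_2^*)$. For the left side, use (13), (15) and Step 3. We obtain

$$
E\big[F(V_1^*,V_2^*)\,e^{\tau S^*-\tau^2V_1^*/2}\big]=EF(V_1^*,V_2^*),
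$$

with the convention $e^{-\infty}=0$.

Thus $E[e^{\tau S^*}\mid V_1^*,V_2^*]=e^{\tau^2V_1^*/2}$ almost surely, first for all rational $\tau>0$ and then, by continuity, for all $\tau>0$. A finite measure on $\mathbb R$ is determined by its Laplace transform on an interval. So the conditional law of $S^*$, restricted to $\mathbb R$, is normal with mean 0 and variance $V_1^*$. This has total mass 1, leaving none at $-\infty$.

Combining this with (11), (12) and (14) gives the stated limit, with $V=V_1^*+V_2^*$. Every subsequence has a further subsequence of this kind, so tightness follows as well. ∎

Studentizing removes the random factor $\sqrt V$.

**Corollary 1.** *Assume (1), and suppose that $\gamma\ge\varepsilon$ for some fixed $\varepsilon>0$. More generally, it is enough that*

$$
\gamma+(1-\gamma)\frac{E[\operatorname{Var}(Y\mid X)]}{\operatorname{Var}(Y)}\ge\varepsilon. \tag{17}
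$$

*Then, for every sequence of distributions and fits, $(\hat q-q)/\widehat{se}$ converges in distribution to the standard normal. In particular, the coverage probability of*

$$
\hat q\pm\Phi^{-1}(1-\alpha/2)\,\widehat{se} \tag{18}
$$

*tends to $1-\alpha$, where $\Phi$ is the standard normal distribution function.*

**Proof.** Take $w=1$ and $d=q$. For every $\theta$ we have $P\psi_\theta^2\ge E[\operatorname{Var}(Y\mid X)]$. So (12) and (17) show that $V\ge\varepsilon$ in every limit. The claim follows from (4) and Theorem 1. ∎

Condition (17) allows any amount of unlabeled data, as long as the features leave a fixed fraction of the variance of $Y$ unexplained.

## 4 Assessing the Improvement Obtained

When $w=1$ and $d=q$, the quantity $V$ is the conditional limiting variance of $\hat q$, relative to the variance of $\bar Y$. In the setting of [1] it is a constant. In general it is random, even with a single nonconstant feature.

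Let $X=(1,\zeta)^T$, and let $\gamma\to\gamma_0\in(0,1)$. With probability $1/r$, let $(\zeta,Y)$ be the outlier $(r^2,0)$. Otherwise let $\zeta=\pm1$ with equal probabilities, and let $P(Y=1\mid\zeta)=0.5+0.4\zeta$.

With probability tending to $e^{-1}$, the labeled sample contains no outlier. The model is then saturated, and the mean squared residual tends to $0.09$.

Suppose instead that an outlier is present. The bound $L(\hat\theta)\le r\log2+1/r$ keeps $\hat\theta$ bounded in probability, because each of the four ordinary cells has positive limiting frequency. The same bound, applied to the outlier's loss, makes the slope at most $O_p(1/r)$. Among nonpositive slopes, the limiting average loss of the ordinary observations has minimum $\log2$, attained only at $\theta=0$. Hence $\hat\theta\to0$, and the mean squared residual tends to $1/4$.

It follows that

$$
V=\begin{cases}\gamma_0+0.36(1-\gamma_0)&\text{with probability }e^{-1},\\ 1&\text{with probability }1-e^{-1}.\end{cases}
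$$

So $\sqrt r(\hat q-q)$ is not asymptotically normal, although (18) is valid.

The improvement from unlabeled data thus depends on which labeled sample was drawn. It is estimated by $r\,\widehat{se}^{\,2}/\{\bar Y(1-\bar Y)\}$. Because $N$ is independent of $V$ in Theorem 1, the interval has the nominal limiting coverage in each of the two cases separately.

## 5 Inference for Subclass Probabilities

For a set $W$ of feature values, let $\pi_W=P(X\in W)$ and $q_W=P(Y=1\mid X\in W)$. The estimator $\hat q_W$ of [1] averages $g(X_i,\hat\theta)$ over all observations in $W$.

Let $\widehat{se}_W$ be given by (3), with the counts, the sample proportion and the sum all restricted to $W$. The fit $\hat\theta$ still uses the whole labeled sample. Since the model may be wrong, we require the indicator $I_W$ to be a linear function of the features. This can be arranged by including it as a feature.

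**Corollary 2.** *Assume (1) and $\gamma\ge\varepsilon$. Suppose that $I_W$ is a linear function of $X$, that $\pi_W\ge\varepsilon$, and that $q_W(1-q_W)\ge\varepsilon q(1-q)$. Then $(\hat q_W-q_W)/\widehat{se}_W$ is asymptotically standard normal. If $W'$ is disjoint from $W$ and satisfies the same conditions, then so is*

$$
\frac{(\hat q_W-\hat q_{W'})-(q_W-q_{W'})}{(\widehat{se}_W^{\,2}+\widehat{se}_{W'}^{\,2})^{1/2}}.
$$

**Proof.** Take $w=I_W/\pi_W$ and $d=q_Ww$. Then $Pa=0$ and $Pa^2=q_W(1-q_W)/\pi_W$. Since $\pi_Wq_W(1-q_W)\le q(1-q)$, we have $\varepsilon\le rPa^2/m\le\varepsilon^{-2}$. So Theorem 1 applies, and (12) gives $V\ge\varepsilon^2$.

Let $n_W$ and $r_W$ be the total and labeled counts in $W$. Both $n_W/(n\pi_W)$ and $r_W/(r\pi_W)$ tend to 1 in probability. Since $S$ is tight,

$$
\frac{r(\hat q_W-q_W)}{\sqrt m}=\frac{n\pi_W}{n_W}\,S=S+o_p(1),\qquad \frac{r^2\widehat{se}_W^{\,2}}m=\hat V+o_p(1).
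$$

This proves the first claim.

For the second, subtract the pair $(w,d)$ for $W'$ from the pair for $W$. The statistics $S$ subtract. The quantities $\hat V$ add, because the sets are disjoint. Now apply Theorem 1 again. ∎

## 6 The Case of Many Features

We now show that (1) cannot be weakened. Part (a) below rests on a fact known in learning theory: some classifiers that fit the sample perfectly have an extra logarithm in their error rate [15]. Part (b) exhibits the familiar bias of order $f/r$ [7, 8], which no choice of fit avoids.

**Theorem 2.** *Suppose that $\varepsilon\le\gamma\le1-\varepsilon$.*

*(a) Take any sequence of values $(r,n,f,q)$ with $4\le f\le r$ and $m\to\infty$ for which (1) fails. There are distributions with these values of $f$ and $q$, and fits, for which the coverage of (18) has lower limit less than $1-\alpha$.*

*(b) Let $f$ be even, with $f/\sqrt r\to\kappa\in(0,\infty)$ and $\gamma\to\gamma_0$. There are distributions with $q=1/2$ and features in $\{-1,0,1\}$ for which the maximum likelihood estimate exists with probability tending to 1 and, for every fit, $(\hat q-q)/\widehat{se}$ converges in distribution to $N-(1-\gamma_0)\kappa/2$.*

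**Proof.** (a) By symmetry take $q\le1/2$, and pass to a subsequence on which $k/\sqrt m$ is bounded away from 0. Put

$$
M=\lceil4r/\log r\rceil,\qquad l=\min\{\lfloor f/2\rfloor-1,\lfloor\sqrt r\rfloor\}.
$$

Then $l\log r/\sqrt m$ is also bounded away from 0.

With probability $q$, let $Y=1$ and $\zeta=0$. Otherwise let $Y=0$, with $\zeta$ uniform on $\{1,\dots,M\}$. Take $X=(1,\zeta,\dots,\zeta^{f-1})^T$.

The number of values in $\{1,\dots,M\}$ missing from the labeled sample has mean at least $M(1-1/M)^r=r^{3/4-o(1)}$. It is a sum of negatively correlated indicators, so its variance is at most its mean. Therefore, with probability tending to 1, the $l$ smallest missing positive integers $j_1,\dots,j_l$ are all at most $M$.

The polynomial

$$
(\tfrac12-\zeta)\prod_{h=1}^l\{(\zeta-j_h)^2-\tfrac14\}
$$

has degree at most $f-1$. It is positive at $0,j_1,\dots,j_l$ and negative at all other positive integers. A large multiple of it is a fit, with all fitted probabilities within $r^{-3}$ of 0 or 1. For this fit,

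$$
\hat q=\frac1n\sum_{i\le n}Y_i+\frac Dn+O(r^{-3}),\qquad \widehat{se}^{\,2}=\frac{q(1-q)}n\{1+o_p(1)\},
$$

where $D$ counts the unlabeled observations at $j_1,\dots,j_l$.

Given the labeled data, $D$ is binomial with mean $\mu=(n-r)l(1-q)/M$, which is of order $l\log r$. So $D/\mu\to1$ in probability. The studentized statistic is thus an asymptotically standard normal variable plus $\{1+o_p(1)\}\mu/\sqrt{nq(1-q)}$. This shift is bounded away from 0, which proves (a).

(b) Assign each observation uniformly at random to one of $J=f/2$ blocks. Independently, let $\zeta$ equal $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, and put $Y=\zeta^2$. The features are the block indicators and their products with $\zeta$. Thus each block has its own regression on $(1,\zeta)$.

Put $\delta=(J\log r/r)^{1/2}=r^{-1/4+o(1)}$. Let $r_j$, $\bar Y_j$ and $\bar\zeta_j$ be the labeled count and means in block $j$. By Bernstein's inequality, $Jr_j/r-1$, $\bar Y_j-\frac12$ and $\bar\zeta_j$ are all $O_p(\delta)$, uniformly in $j$.

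Each block's average loss has gradient $O_p(\delta)$ at the origin, and its Hessian is bounded below near the origin. So, with probability tending to 1, every block has a minimizer, of size $O_p(\delta)$. By (2), any fit is within $O_p((rr_j)^{-1/2})=O_p(\delta^3)$ of that minimizer.

Since $\Lambda(s)=\frac12+\frac s4+O(|s|^3)$, the fitted probabilities agree with the least squares line up to $O_p(\delta^3)$. That line has slope

$$
\frac{\bar\zeta_j(1-\bar Y_j)}{\bar Y_j-\bar\zeta_j^2}=\bar\zeta_j+O_p(\delta^2).
$$

Its population mean is its intercept, $\bar Y_j-\bar\zeta_j^2+O_p(\delta^3)$. Chebyshev's inequality, applied conditionally on the counts, gives

$$
\frac1J\sum_j\bar Y_j=\bar Y+O_p(\delta/\sqrt r),\qquad \frac1J\sum_j\bar\zeta_j^2=\frac J{2r}\{1+o_p(1)\}.
$$

All fitted probabilities are $\frac12+O_p(\delta)$, so the sampling error of the unlabeled average is $o_p(r^{-1/2})$. Using (5) for the labeled average, we get

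$$
\hat q=\bar Y-(1-\gamma)\frac f{4r}+o_p(r^{-1/2}),\qquad r\,\widehat{se}^{\,2}=\frac14+o_p(1).
$$

The result follows. ∎

## 7 Conclusions and Discussion

The logistic estimator of a class prior supports normal confidence intervals with no assumptions on the features and no assumption that the model is correct. Neither sample splitting nor regularization is needed. The estimator may have a random limiting variance, but the standard error (3) tracks it.

When the labeled fraction stays away from 0 and 1, $f\ge4$ and $m\to\infty$, condition (1) is necessary and sufficient for validity over all distributions and all fits. The proof that the logarithm is necessary uses separated data and an unfavorable fit. For a well-chosen fit, Theorem 2(b) leaves a gap of a factor $\log r$, and we do not know whether it can be closed.

Other questions also remain. The proof of Theorem 1 gives no rate of convergence. It treats one class at a time, so simultaneous statements about several classes need a Bonferroni correction; their joint distribution would require an analog of Lemma 3 for several fits at once. Finally, the probit likelihood does not give the first relation in (5). Under misspecification it would need a residual correction, and a different argument.
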